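# Limits of Density Ratio Pre-training under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighted deep quantile regression begins by estimating the ratio $r$ of the target and source densities. We determine how accurately this can be done on $[0,1]^d$, in squared source norm, when $r$ has a bounded $(2+\delta)$-th moment. Suppose that the truncation of $r$ at each level $t$ agrees with that of an $\alpha$-Hölder function of radius $L(t)$, where $L$ is nondecreasing and at least a large constant times $t$. For every such $L$ and every pair of sample sizes, we find the minimax risk up to constants, with no logarithmic gap. The lower bound shows that the density ratio bound of Feng et al. (2024), read uniformly over its assumptions, cannot be attained by any estimator when $d>3\alpha$. With the network size prescribed there, it fails in every dimension. We also find the best exponent of their truncated least-squares estimator, and it is strictly below the minimax exponent. An estimator that fits the dyadic layers of $r$ separately attains the minimax risk. For equal sample sizes, a ReLU version does so adaptively, up to logarithms. If instead $1/(1+r)$ is Hölder, the classical nonparametric rate holds for equal sample sizes exactly when $2+\delta\ge4+4\alpha/d$.

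**Keywords:** covariate shift, density ratio, minimax lower bounds, ReLU networks, truncation

## 1. Introduction

Importance weighting (Shimodaira, 2000) corrects covariate shift by multiplying each source loss by the density ratio $r=dQ/dP$ of the target and source covariates. The ratio is usually unknown and is learned from unlabeled samples, for example by least squares (Kanamori et al., 2009). This step is hardest where $r$ is large, because the source sample is scarce there.

Feng et al. (2024) analyze such a pre-training step for deep nonparametric quantile regression. Their bound for the quantile function depends on the estimated ratio through its squared $L_2(P)$ error. For unbounded ratios they fit one ReLU network truncated at a level $\xi$. They assume that $r$ has a finite $(2+\delta)$-th moment and that $\min(r,\xi)$ lies in the $\alpha$-Hölder ball of radius $\xi$. With $m$ observations from each distribution, their Theorem 14 states the bound

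$$m^{-\frac{2\alpha}{d+(2+6/\delta)\alpha}}(\log m)^2.\tag{1}$$

Wang et al. (2026) use the same assumptions and state a bound with $4/\delta$ in place of $6/\delta$. Kengne and Ockegna (2026) extend the two-stage method to dependent data.

Other work imposes different conditions. Nguyen et al. (2010), Kpotufe (2017) and Kitazawa (2024) study bounded or Lipschitz ratios, and Holzmann and Meister (2026) obtain pointwise minimax rates for Hölder ratios. Xu et al. (2025) allow unbounded domains and reach the classical rate $m^{-2\alpha/(d+2\alpha)}$, up to logarithms, for sub-exponential ratios. Liu et al. (2026) estimate the relative ratio of Yamada et al. (2013) by kernel methods, then truncate and invert it. Their exponent loses an amount that vanishes only as the number of moments tends to infinity. To our knowledge, no matching lower bound is available for these finite-moment results. It has therefore been unclear whether the loss comes from the problem or from truncating at a single level.

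This paper separates the two effects. Its contributions are as follows.

(i) We determine the minimax risk, up to constants, when the Hölder radius is any nondecreasing function of the truncation level that dominates a fixed linear one. The two sample sizes are arbitrary. The method also gives sharp rates for a Hölder relative ratio, and the sharp dependence on the radius for a bounded Hölder ratio.

(ii) We show that (1) fails as a uniform bound. We replace it by the exact exponent of the truncated least-squares estimator and by the exact minimax exponent, allowing a constant factor in the Hölder radius. The lower bound for a single truncated network also covers other losses.

(iii) We construct a layered least-squares estimator that attains the minimax risk. For equal sample sizes, its ReLU version loses at most $(\log m)^4$ and needs no knowledge of the smoothness, the moments or the radii.

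Our results concern the pre-training stage. They are not lower bounds for estimating the quantile function.

### 1.1 Outlines

Section 2 defines the classes of ratios, and Section 3 describes the estimators. Section 4 states the results, which Section 5 discusses. The Appendix contains the proofs.

### 1.2 Notations

Write $T_tv=\min(v,t)$, let $\|\cdot\|_P$ be the $L_2(P)$ norm, and put

$$p=2+\delta,\qquad \kappa=\frac d\alpha,\qquad a=\frac{2\alpha}{d+2\alpha}=\frac{2}{2+\kappa}.$$

The ball $\mathcal H^\alpha(B)$ consists of the functions on $[0,1]^d$ whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $B$, and whose derivatives of that order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $B$. The least such $B$ is $\|f\|_\alpha$.

Constants in $\lesssim$ and $\asymp$ may depend on $d,\alpha,\delta$ and on the constants $\Xi,\Lambda,b,c_0$ introduced below. They do not depend on the sample sizes or on $L,\xi,\Gamma$. The constant $\Lambda_0=\Lambda_0(d,\alpha)\ge2$ is fixed in Section A.1.

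## 2. Preliminaries

### 2.1 The Pre-training Problem

Let $Q\ll P$ be distributions on $[0,1]^d$ with Lebesgue densities. We observe independent samples $\{X_i^P\}_{i=1}^{m_P}$ from $P$ and $\{X_i^Q\}_{i=1}^{m_Q}$ from $Q$. The minimax risk over a class $\mathcal P$ of pairs is

$$\mathfrak R(\mathcal P)=\inf_{\widehat r}\sup_{(P,Q)\in\mathcal P}\mathbb E\|\widehat r-r\|_P^2 .$$

The effective sample size at level $t$ is $N(t)=\min\{m_P,tm_Q\}$. Any statement written with a single $m$ assumes $m_P=m_Q=m\ge4$.

### 2.2 Classes of Density Ratios

**Assumption 1.** For fixed $\delta>0$ and $\Xi\ge2$, $\mathbb E_P\,r^{2+\delta}\le\Xi$.

**Definition 1.** A *profile* is a nondecreasing function $L:[1,\infty)\to(0,\infty]$ with $L(t)\ge\Lambda_0t$. The class $\mathcal P(L)$ consists of the pairs that satisfy Assumption 1 and the following condition: whenever $L(t)<\infty$, there is $g_t\in\mathcal H^\alpha(L(t))$ with $T_tr=T_tg_t$ $P$-almost surely.

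This definition allows poles. For example, the densities $4x_1^3$ and $3x_1^2$ give $r=3/(4x_1)$, which has a profile of order $t^{1+\alpha}$ and all moments of order below four.

We use three further classes.

- $\mathcal P_\xi(\Lambda)$: Assumption 1 holds, and a version of $r$ satisfies $T_\xi r\in\mathcal H^\alpha(\Lambda\xi)$. Theorem 14 of Feng et al. (2024) concerns $\Lambda=1$.
- $\mathcal P_{\rm rel}(\Lambda)$: Assumption 1 holds, and $1/(1+r)$ has a version in $\mathcal H^\alpha(\Lambda)$. This function is the conditional probability of the source label in a balanced mixture.
- $\mathcal P_{\rm bd}(\Gamma)$: $r$ has a version in $\mathcal H^\alpha(\Gamma)$. This is the setting of their Theorem 12.

## 3. Method

### 3.1 ReLU FNNs and the Truncated Estimator

Let $\mathcal F(\mathcal S,\mathcal D,\mathcal B)$ be the ReLU feedforward networks with at most $\mathcal S$ nonzero parameters, at most $\mathcal D$ hidden layers, and parameters bounded by $\mathcal B$. The least-squares criterion is

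$$\widehat J(u)=\frac1{2m_P}\sum_i u(X_i^P)^2-\frac1{m_Q}\sum_i u(X_i^Q).$$

The truncated estimator of Feng et al. (2024) minimizes $\widehat J$ over networks with values in $[-\xi,\xi]$.

More generally, let $\xi\ge2$ and $-\xi\le\xi_0\le1$, and let $\mathcal U$ contain the members of $\mathcal F(\mathcal S,\mathcal D,\mathcal B)$ with values in $[\xi_0,\xi]$. A *single-level estimator* is any measurable choice of

$$\widehat r\in\arg\min_{u\in\mathcal U}\ \frac1m\sum_i\psi_P(u(X_i^P))+\frac1m\sum_i\psi_Q(u(X_i^Q)),\tag{2}$$

where $\psi_P,\psi_Q$ are continuous on $[\xi_0,\xi]$ and $\psi_Q$ is strictly decreasing. With $\xi_0>0$, this includes the logistic and Kullback–Leibler criteria.

### 3.2 The Layered Estimator

For $t\in\{1,2,4,\dots\}$ let $I_t=[t^-,t]$, where $1^-=0$ and $t^-=t/2$ otherwise. Let $\Pi_t$ be the projection of $\mathbb R$ onto $I_t$, and put $\lambda_t=t^2/N(t)$. A *dictionary* at level $t$ is a countable family of measurable functions $u:[0,1]^d\to I_t$, with lengths $\ell(u)\ge0$ such that $\sum_ue^{-\ell(u)}\le2$.

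**Algorithm 1** (layered least squares)

1. **Input:** the two samples, and dictionaries at finitely many dyadic levels.
2. **Fit the layers:** at each of these levels, let $\widehat u_t$ minimize $\widehat J(u)+16\lambda_t\ell(u)$ over the dictionary. At every other level, set $\widehat u_t\equiv t^-$.
3. **Merge:** let $\widehat r(x)$ be the smallest minimizer of $\sum_t(\Pi_tv-\widehat u_t(x))^2$ over $v\ge0$.

The penalty is the complexity regularization of Barron (1991). Rhodes et al. (2020) also split a large ratio into easier pieces, using intermediate distributions. Here the distributions stay fixed and the range of the ratio is split.

For the *ReLU version*, use every dyadic $t\le m$. The dictionary contains the constant $t^-$, with length zero. For each $(\mathcal S,\mathcal D,j)\in\mathbb N^3$, fix a smallest uniform $1/(16m)$-net $\mathcal N\subset\mathcal F(\mathcal S,\mathcal D,2^j)$. For each $f\in\mathcal N$, include $\Pi_tf$ with length

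$$\log|\mathcal N|+\mathcal S+\mathcal D+j+2\log m .$$

## 4. Theoretical Analysis

### 4.1 Minimax Rates

For a profile $L$, define

$$z(t)=\frac{t^{2+\delta}}{N(t)}\Big(\frac{L(t)}t\Big)^{d/\alpha},\qquad M(L)=\sup_{t\ge1}\ t^{-\delta}\min\{1,z(t)^a\}.$$

**Theorem 2.** For every profile $L$ and all $m_P,m_Q\ge1$,

$$\mathfrak R(\mathcal P(L))\asymp M(L).$$

Algorithm 1 attains the upper bound with suitable finite dictionaries.

The set where $r\asymp t$ has source probability at most of order $t^{-2-\delta}$, so ignoring it costs $t^{-\delta}$. The factor $z(t)^a$ is the squared relative accuracy attainable on that set. A supremum appears, rather than a sum over levels, because the levels share both the moment bound and the volume of the cube. For this reason no logarithm arises at the phase transitions below.

**Corollary 3.** Let $L(t)=\Lambda t^b$ with $\Lambda\ge\Lambda_0$ and $b\ge1$, and put $s=(b-1)d/\alpha$. Then

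$$\mathfrak R(\mathcal P(L))\asymp m_P^{-\min\{a,\ \delta/(2+\delta+s)\}}+m_Q^{-\min\{a,\ \delta/(1+\delta+s)\}}.$$

The same formula holds for $\mathcal P_{\rm rel}(\Lambda)$ with $s=d/\alpha$.

For equal sample sizes, the classical rate $m^{-a}$ therefore holds if and only if $\delta\ge4\alpha/d+2(b-1)$. For a Hölder relative ratio the threshold is $2+\delta\ge4+4\alpha/d$. Below the threshold, the source sample limits the rate.

**Corollary 4.** Let $\Lambda\ge\Lambda_0$. For $2\le\xi\le m^{1/(2+\delta)}$,

$$\mathfrak R(\mathcal P_\xi(\Lambda))\asymp\xi^{-\delta}+\min\big\{1,(\xi^{d/\alpha}/m)^a\big\}.$$

Moreover,

$$\inf_{\xi\ge2}\mathfrak R(\mathcal P_\xi(\Lambda))\asymp m^{-\min\left\{\frac\delta{2+\delta},\ \frac{2\alpha}{d+2\alpha+2d/\delta}\right\}}.$$

The class changes with $\xi$. The second formula is thus the best rate that any theorem with this type of assumption can give, whichever level it prescribes.

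**Corollary 5.** If $\Gamma\ge\Lambda_0$ and $m\ge\Gamma^{\max(1,d/\alpha)}$, then

$$\mathfrak R(\mathcal P_{\rm bd}(\Gamma))\asymp\Gamma^{\frac{\max\{d+4\alpha,\,2d\}}{d+2\alpha}}\;m^{-a}.$$

Theorem 12 of Feng et al. (2024) has the prefactor $\Gamma^3(\log m)^3$. The optimal power of $\Gamma$ is always below two, and its form changes at $d=4\alpha$.

### 4.2 Lower Bounds for a Single Truncation

Theorem 14 of Feng et al. (2024) uses the level $\xi_*\asymp m^{2\alpha/(\delta d+(6+2\delta)\alpha)}$ and the size $\mathcal S\lesssim\xi_*^{\delta d/(2\alpha)}$. In these terms, (1) is of order $\xi_*^{-\delta}(\log m)^2$. We consider architectures that satisfy, for a fixed $c_0$,

$$\mathcal S\ge4,\qquad 1\le\mathcal D\le c_0\log m,\qquad \mathcal S,\mathcal B\le m^{c_0}.\tag{3}$$

**Theorem 6.** Let $m$ be large, and consider the pairs in $\mathcal P_{\xi_*}(1)$ with $1/2\le r\le2$.

(i) Every estimator has worst-case risk at least of order

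$$\min\Big\{1,\ \xi_*^{-\delta+\frac{2(d-3\alpha)}{d+2\alpha}}\Big\}.$$

(ii) Every estimator with values in a class $\mathcal F(\mathcal S,\mathcal D,\mathcal B)$ satisfying (3) and $\mathcal S\lesssim\xi_*^{\delta d/(2\alpha)}$ has worst-case risk at least of order

$$\min\big\{1,\ \xi_*^{2-\delta}(\log m)^{-4\alpha/d}\big\}.$$

Consequently (1) cannot hold with a constant that depends only on $d,\alpha,\delta,\Xi$. The discrepancy comes from the approximation error: over a ball of radius $\xi$, its square carries a factor $\xi^2$ that the tuning behind (1) omits. When $d>3\alpha$, part (i) shows that no change of estimator restores (1). As usual in minimax bounds, the unfavorable pairs depend on $m$.

Retuning the network does not reach the minimax rate either.

**Theorem 7.** Let $\Lambda\ge\Lambda_0$, assume (3) and $\mathcal B\ge\mathcal S\xi$, and let $\widehat r$ be a single-level estimator. Take $A=L(1)$ for the class $\mathcal P(L)$, and $A=\Lambda\xi$ for the class $\mathcal P_\xi(\Lambda)$. Over either class,

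$$\sup\mathbb E\|\widehat r-r\|_P^2\gtrsim\xi^{-\delta}+\xi^2\min\Big\{1,\frac{\mathcal S}m\Big\}+\min\Big\{1,\frac{A^2}{(\mathcal S\log^2m)^{2\alpha/d}}\Big\}.\tag{4}$$

For every such tuning, the right side is at least of order

$$(m\log^2m)^{-\frac{a\delta}{2+\delta}}\ \text{ on }\mathcal P_\xi(\Lambda),\qquad (m\log^2m)^{-\frac{2\alpha}{d+(2+4/\delta)\alpha}}\ \text{ on }\mathcal P(L).\tag{5}$$

Conversely, truncated least squares with $\xi\asymp m^{a/(2+\delta)}$ and a suitable architecture of this kind has risk $O(m^{-a\delta/(2+\delta)}\log^3m)$ on $\mathcal P_\xi(\Lambda)$.

The middle term of (4) occurs even when $P=Q$. It quantifies the overfitting of density ratio criteria described by Kato and Teshima (2021).

The table collects the results. An entry $e$ stands for the rate $m^{-1/e}$, up to logarithms, so smaller is better.

| Class | Single-level estimator | Minimax |
|---|---|---|
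| $\mathcal P_\xi(\Lambda)$, best $\xi$ | $1+\frac\kappa2+\frac{2+\kappa}\delta$ | $\max\{1+\frac2\delta,\ 1+\frac\kappa2+\frac\kappa\delta\}$ |
| $L(t)=\Lambda t^b$ | at least $1+\frac\kappa2+\frac2\delta$ | $\max\{1+\frac\kappa2,\ 1+\frac{2+s}\delta\}$ |

The gap is polynomial for all parameters in the first row, and for $\delta>2(b-1)$ in the second.

### 4.3 The Layered ReLU Estimator

**Theorem 8.** For every $\alpha,\delta>0$ and every profile $L$, the ReLU version of Algorithm 1 satisfies

$$\sup_{\mathcal P(L)}\mathbb E\|\widehat r-r\|_P^2\lesssim M(L)(\log m)^4 .$$

This estimator uses none of $\alpha,\delta,\Xi,L$. It improves on (4) because a parameter spent at level $t$ costs $t^2/m$ rather than $\xi^2/m$.

## 5. Conclusion and Discussion

Under the smoothness conditions studied here, the difficulty of estimating a heavy-tailed ratio is that of its hardest level. Truncating at one level can add a polynomial loss, and fitting the layers separately removes it.

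Theorem 16 of Feng et al. (2024) relies on (1), so its dependence on the pre-training sample size needs a different argument. We do not claim that its conclusion is false, since a quantile function may be estimated well with inaccurate weights. Our estimators are defined by exact minimization, and we have not studied their computation. Matching rates on unbounded domains are left for future work.

## Appendix A. Proof of the Main Results

Besides Assouad's lemma and the Varshamov–Gilbert bound (Tsybakov, 2009, Chapter 2), we use four known facts. All nets are in the uniform norm.

**(F1)** For $0<\eta\le B$, the ball $\mathcal H^\alpha(B)$ contains an $\eta$-net of log-cardinality $O((B/\eta)^\kappa)$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**(F2)** The points of $[0,1]^d$ within distance $\eta$ of the zero set of a nonzero polynomial have volume $O(\eta)$. The constant depends only on $d$ and the degree (Wongkew, 1993).

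**(F3)** For $0<\eta\le1\le\mathcal B$, the class $\mathcal F(\mathcal S,\mathcal D,\mathcal B)$ has an $\eta$-net of log-cardinality $O(\mathcal S\mathcal D\log(2\mathcal S\mathcal D\mathcal B/\eta))$ (Feng et al., 2024, Lemma 4). Deleting unused neurons makes the width at most $\mathcal S$.

**(F4)** Let $g\in\mathcal H^\alpha(B)$, $B\ge1$ and $0<\eta\le1/2$. Some network of depth $O(\log(1/\eta))$ and size $O(\eta^{-\kappa}\log(1/\eta))$, with parameters bounded by $(B/\eta)^{O(1)}$, is uniformly within $B\eta$ of $g$ (Schmidt-Hieber, 2020, Theorem 5; Feng et al., 2024, Theorem 4).

### A.1 The Lower Bound at One Level

In this subsection $p\ge1$ is arbitrary. Let $D_0=[0,1/3]^d$ and $D_1=[2/3,1]^d$, and let $\mu$ be the uniform distribution on $D_1$. Fix a smooth $\chi:[0,1]^d\to[0,1]$ that equals $0$ on $D_0$ and $1$ on $D_1$. Set $\Lambda_0=2(1+\|\chi\|_\alpha)$.

Fix $t\ge1$, $\epsilon\in(0,1]$ and an even integer $k\ge2$. Split $D_1$ into $k^d$ congruent cubes and group them in pairs. A vector $\omega\in\{0,1\}^{k^d/2}$ selects one cube from each pair. Let $f_\omega$ be the sum, over the selected cubes, of rescaled copies of a fixed nonzero smooth bump with values in $[0,1]$ and support inside the cube. Then $\|f_\omega\|_\alpha\lesssim k^\alpha$.

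On $D_1$ put $r_\omega=G(\epsilon f_\omega)$, where

$$G(y)=t(1+y)\quad\text{(direct form)},\qquad\text{or}\qquad G(y)=\frac{4t}{2-y}-1\quad\text{(relative form)}.$$

In both forms, $G$ and $G'$ take values in $[t,4t]$ on $[0,1]$. Put $\pi=(4t)^{-p}/2$. On $D_1$, give $(P_\omega,Q_\omega)$ the $\mu$-densities

$$(\pi t/r_\omega,\ \pi t)\quad\text{(fixed target)},\qquad\text{or}\qquad(\pi,\ \pi r_\omega)\quad\text{(fixed source)}.$$

Spread the remaining masses uniformly over $D_0$.

The masses of $D_1$ do not depend on $\omega$. They satisfy $\pi/4\le P_\omega(D_1)\le\pi$ and $P_\omega(D_1)\le Q_\omega(D_1)\le1/2$. Hence the ratio on $D_0$ is a constant $r_0\in[1/2,1]$, and $\mathbb E_{P_\omega}r_\omega^p\le1+\pi(4t)^p\le2$.

Suppose that $A\in[\Lambda_0,\infty]$ and $\|\epsilon f_\omega\|_\alpha\le A/2$. Then the family has the following properties.

- **(a)** In the direct form, $r_0+(t-r_0)\chi+t\epsilon f_\omega$ is a version of $r_\omega$. It lies in $\mathcal H^\alpha(At)$ and has values in $[1/2,2t]$.
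- **(b)** In the direct form, for $1\le t'\le t$, the function $T_{t'}r_\omega$ has the version $r_0+(t'-r_0)\chi$. It lies in $\mathcal H^\alpha(\Lambda_0t')$ and is at most $t'$.
- **(c)** In the relative form, $1/(1+r_\omega)$ has the version $(1-\chi)/(1+r_0)+\chi/(2t)-\epsilon f_\omega/(4t)$. It lies in $\mathcal H^\alpha(\max\{\Lambda_0,A/t\})$.

**Lemma 1.** For $t\ge1$, $A\in[\Lambda_0,\infty]$ and either form, there is such a family with $\|\epsilon f_\omega\|_\alpha\le A/2$ whose minimax risk is at least of order

$$t^{2-p}\min\big\{1,(t^pA^\kappa/N(t))^a\big\}.$$

**Proof.** Write $N=N(t)$. Use the fixed target if $m_P\le tm_Q$, and the fixed source otherwise. Take

$$\epsilon=c\min\{1,(A^\kappa/(N\pi))^{a/2}\},\qquad k=2\big\lceil(128N\pi\epsilon^2)^{1/d}\big\rceil .$$

Since $a(2+\kappa)=2$, we have $\epsilon k^\alpha\lesssim\epsilon+(N\pi\epsilon^{2+\kappa})^{1/\kappa}\lesssim cA$. A small constant $c$ therefore ensures $\|\epsilon f_\omega\|_\alpha\le A/2$.

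Changing one coordinate of $\omega$ changes the ratio by at most $4t\epsilon$, on a set of $\mu$-measure $2k^{-d}$. With the fixed target, the squared Hellinger distance between the source laws is at most $32\pi\epsilon^2k^{-d}$. With the fixed source, that between the target laws is at most $8\pi t\epsilon^2k^{-d}$. For the full data it is thus at most $32N\pi\epsilon^2k^{-d}\le1/4$, and the total variation distance is at most $1/2$.

On each pair of cubes, the two possible ratios have squared $L_2(\mu)$ distance at least of order $t^2\epsilon^2k^{-d}$. Also $P_\omega\ge(\pi/4)\mu$. Assouad's lemma gives a risk of order at least $\pi t^2\epsilon^2$, which is the claim. ∎

### A.2 Error Decomposition and Estimates for the Error Terms

**Lemma 2.** Algorithm 1 satisfies $\|\widehat r-r\|_P^2\le20\sum_t\|\widehat u_t-\Pi_tr\|_P^2$.

**Proof.** For $0\le v<v'$, the numbers $\Pi_tv'-\Pi_tv$ are the lengths of the pieces into which the layers cut $[v,v']$. Let $x$ and $y$ be the lengths of the highest and second highest pieces, with $y=0$ if there is only one. If further pieces exist, the second highest is a whole layer $[t/2,t]$, and those below it have total length at most $y$. Hence

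$$(v'-v)^2\le(x+2y)^2\le5\sum_t(\Pi_tv'-\Pi_tv)^2 .$$

The definition of $\widehat r$ and the triangle inequality give $\sum_t(\Pi_t\widehat r-\Pi_tr)^2\le4\sum_t(\widehat u_t-\Pi_tr)^2$ pointwise. Combine the two bounds and integrate. ∎

Write $\bar u=\Pi_tr$. For $u$ with values in $I_t$, the projection property gives $(u-\bar u)(\bar u-r)\ge0$. Therefore

$$\mathcal E_t(u):=\mathbb E[\widehat J(u)-\widehat J(\bar u)]=\tfrac12\|u-\bar u\|_P^2+\mathbb E_P\big[|u-\bar u|\,|r-\bar u|\big].\tag{6}$$

This identity and the next lemma hold for any interval $[t^-,t]$ with $t\ge1$ and $-t\le t^-<t$.

**Lemma 3** (statistical error). Let $\widehat u$ minimize $\widehat J+16\lambda_t\ell$ over a dictionary, up to a deterministic slack $\gamma\ge0$. For each fixed $u^*$ in the dictionary,

$$\mathbb E\,\mathcal E_t(\widehat u)\le3\mathcal E_t(u^*)+32\lambda_t\Big\{\ell(u^*)+\sum_{u\ne u^*}e^{-\ell(u)}\Big\}+2\gamma .$$

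**Proof.** Let $Z(u)=\widehat J(u)-\widehat J(\bar u)$. From $r\le t+|r-\bar u|$ and $|u-\bar u|\le2t$ we obtain

$$\mathbb E_P\Big(\frac{u^2-\bar u^2}2\Big)^2\le2t^2\mathcal E_t(u),\qquad\mathbb E_Q(u-\bar u)^2\le2t\,\mathcal E_t(u).$$

Put $\theta=1/(8\lambda_t)$, and recall that $\lambda_t=\max\{t^2/m_P,t/m_Q\}$. Each independent summand of $\theta Z(u)$ is at most $1$ in absolute value. Using $e^x\le1+x+x^2$ on $[-1,1]$,

$$\log\mathbb Ee^{\pm\theta Z(u)}\le(\pm\theta+4\lambda_t\theta^2)\mathcal E_t(u)=(\pm1+\tfrac12)\theta\,\mathcal E_t(u).$$

By the Cauchy–Schwarz inequality, the variable

$$W(u)=\tfrac\theta2\big\{\tfrac12\mathcal E_t(u)-Z(u)+Z(u^*)-\tfrac32\mathcal E_t(u^*)\big\}-\ell(u)$$

satisfies $\mathbb Ee^{W(u)}\le e^{-\ell(u)}$. The definition of $\widehat u$ gives

$$\mathcal E_t(\widehat u)\le3\mathcal E_t(u^*)+32\lambda_t\{\ell(u^*)+W(\widehat u)\}+2\gamma .$$

If $\widehat u\ne u^*$, replace $W(\widehat u)$ by the larger quantity $\sum_{u\ne u^*}e^{W(u)}$. The resulting inequality also holds when $\widehat u=u^*$. Now take expectations. ∎

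The last term of (6) is linear in the error. The next lemma removes it by making the approximant exact outside the layer. Put $\pi_t=P(t^-<r<t)$.

**Lemma 4** (approximation error). Let $t$ be dyadic and $0<e\le t/8$. Let $c$ and $\nu$ be the midpoint and half-length of $I_t$, and define

$$w^{[e]}=c+\frac{\nu}{\nu-e}(w-c).$$

At any point where $|w-y|\le e$ for some $y$ with $\Pi_ty=\Pi_tr$, the value $u=\Pi_tw^{[e]}$ satisfies $u=\bar u$ if $r\notin(t^-,t)$, and $|u-r|\le4e$ otherwise. A function $u$ with these two properties almost surely has $\mathcal E_t(u)\le8e^2\pi_t$.

**Proof.** The slope $\sigma=\nu/(\nu-e)$ lies in $[1,2]$. If $r\ge t$, then $w\ge t-e$ and so $w^{[e]}\ge t$. The case $r\le t^-$ is symmetric. Otherwise $y=r$, and $|w^{[e]}-r|\le\sigma e+(\sigma-1)\nu=2\sigma e\le4e$. The last claim follows from (6). ∎

To treat all classes together, fix for each dyadic $t$ a monotone, $25t$-Lipschitz link $\Phi_t:\mathbb R\to[0,4t]$ that takes each value in $(0,4t)$ exactly once. Call a pair *$A$-regular at level $t$* if $T_{4t}r=\Phi_t(g)$ almost surely for some $g\in\mathcal H^\alpha(A)$.

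**Lemma 5** (localized dictionary). Let $A\ge1$ and $0<\epsilon\le1$. There is a finite dictionary at level $t$ such that every $A$-regular pair admits a member $u^*$ and a set $V_t\subset[0,1]^d$ with

$$\mathcal E_t(u^*)\le t^2\epsilon^2\pi_t,\qquad\ell(u^*)+1\lesssim(A/\epsilon)^\kappa\big\{\operatorname{vol}(V_t)+\epsilon^{1/(2\alpha)}\big\}.$$

For $t\ge2$, the set $V_t$ is a union of dyadic cubes of positive $P$-measure, on each of which $t/8<r<3t$ almost surely.

**Proof.** Choose $C_1\ge1$ so that, on any cube of side $h_0$, each $g\in\mathcal H^\alpha(A)$ is within $C_1Ah_0^\alpha$ of its Taylor polynomial. Let $h_0$ be the largest dyadic length with $C_1Ah_0^\alpha\le1/200$. Let $k$ be the smallest power of two with $k^{-2\alpha}\le\epsilon/200$. Then $h_0^{-d}\asymp A^\kappa$ and $k\asymp\epsilon^{-1/(2\alpha)}$. Call the half-open dyadic cubes of side $h_0$ *large*, and those of side $h=h_0/k$ *small*.

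*Two nets.* By (F1), there is a $k^{-\alpha}$-net $\mathcal G\subset\mathcal H^\alpha(A)$ with $\log|\mathcal G|\lesssim A^\kappa k^d$. Let $g_0\in\mathcal G$ be nearest to $g$. For a small cube $D$ with corner $x_D$, consider

$$y\mapsto k^\alpha(g-g_0)(x_D+hy),\qquad y\in[0,1]^d .$$

This function is bounded by $1$, and its top-order Hölder seminorm is at most $2Ah_0^\alpha\le1$. Its Taylor polynomial is therefore bounded on the cube and has bounded coefficients. So the function lies in a fixed ball $\mathcal H^\alpha(C_2)$. Take a $k^{-\alpha}$-net $\mathcal N$ of that ball, with $\log|\mathcal N|\lesssim k^d$. Then $g_0$ and one element of $\mathcal N$ determine a function $\widetilde g$ on $D$ with $|\widetilde g-g|\le k^{-2\alpha}$.

*The dictionary.* A member is specified by an element $g_0\in\mathcal G$, a label low, high or active for each small cube, and an element of $\mathcal N$ for each active cube. It equals $t^-$ on low cubes, $t$ on high cubes, and $\Pi_t(\Phi_t(\widetilde g))^{[e]}$ on active cubes, where $e=t\epsilon/8$. If it has $n$ active cubes, give it the length

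$$\ell=\log|\mathcal G|+h^{-d}\log3+n\log|\mathcal N|.$$

Then $\sum e^{-\ell}=1$.

For the given pair, label a cube low if $r\le t^-$ almost surely on it. Otherwise label it high if $r\ge t$ almost surely on it, and active in the remaining case. With the net elements chosen above, $|\Phi_t(\widetilde g)-T_{4t}r|\le25tk^{-2\alpha}\le e$ almost surely on active cubes. Lemma 4 gives the bound on $\mathcal E_t(u^*)$.

*Counting active cubes.* For $t=1$, take $V_1=[0,1]^d$. Let $t\ge2$. On each large cube put $\rho=\Phi_t(q)$, where $q$ is the Taylor polynomial of $g$. Then $|\rho-T_{4t}r|\le t/8$ almost surely. Let $V_t$ be the union of the active cubes on which $t/4<\rho<2t$ everywhere. These cubes have the stated property.

Every active cube contains a point with $\rho>3t/8$ and a point with $\rho<9t/8$. If the cube is not part of $V_t$, then $\rho$ is nonconstant on it and, by continuity, takes the value $t/4$ or $2t$ there. The cube thus meets one of two fixed level sets of the nonconstant polynomial $q$. Rescale the large cube to $[0,1]^d$ and apply (F2) with $\eta=\sqrt d/k$. This shows that it contains $O(k^{d-1})$ such small cubes. Hence

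$$n\lesssim A^\kappa\{\operatorname{vol}(V_t)k^d+k^{d-1}\},\qquad\ell(u^*)+1\lesssim A^\kappa\{\operatorname{vol}(V_t)k^{2d}+k^{2d-1}\}.$$

Substituting the order of $k$ completes the proof. ∎

### A.3 Proof of the Minimax Rates

**Lemma 6.** Let $p\ge1$, $p\ne2$ and $\delta=p-2$. Consider a class of pairs with $\mathbb E_Pr^p\le\Xi$ and $r\le\Gamma$, where $1\le\Gamma\le\infty$ and $\Gamma$ is finite if $p<2$. For $M>0$, let $\mathcal T$ be the set of dyadic $t<2\Gamma$ with $Mt^\delta<1$. Suppose that every pair is $A_t$-regular at each $t\in\mathcal T$, where $A_t\ge1$ and

$$t^pA_t^\kappa/N(t)\lesssim(Mt^\delta)^{1/a}.\tag{7}$$

Then Algorithm 1, with suitable finite dictionaries, has risk $O(M)$ over the class.

**Proof.** Fit the levels in the finite set $\mathcal T$, using Lemma 5 with $\epsilon_t=(Mt^\delta)^{1/2}$. Levels $t\ge2\Gamma$ contribute nothing to Lemma 2. Every other unfitted level contributes at most $t^2P(r>t^-)\lesssim t^{-\delta}\le M$. These bounds form a geometric sequence, so their sum is $O(M)$.

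For $t\in\mathcal T$, condition (7) and the identity $1/a=1+\kappa/2$ give

$$\lambda_t(A_t/\epsilon_t)^\kappa\lesssim t^{-\delta}(Mt^\delta)^{1/a-\kappa/2}=M.\tag{8}$$

By (6) and Lemmas 3 and 5,

$$\mathbb E\|\widehat u_t-\Pi_tr\|_P^2\lesssim M\big\{t^p\pi_t+\operatorname{vol}(V_t)+(Mt^\delta)^{1/(4\alpha)}\big\}.$$

We sum the three terms in braces over $\mathcal T$. The first sums to at most $1+2^p\Xi$. The third is geometric and below one, so its sum is $O(1)$.

For the second, suppose that $t\ge2$, $t'\ge32t$, and $V_t$ meets $V_{t'}$. Two of their dyadic cubes are then nested. The smaller has positive $P$-measure, and almost surely on it $r<3t$ and $r>t'/8\ge4t$. This is impossible. So each point belongs to at most five of the sets with $t\ge2$, and $\sum_t\operatorname{vol}(V_t)\le6$. Lemma 2 finishes the proof. ∎

**Proof of Theorem 2.** Apply Lemma 1 in the direct form with $A=L(t)/t$. Property (a) and the monotonicity of $L$ verify Definition 1 at levels $t'\ge t$. Property (b) verifies it at lower levels. Taking the supremum over $t$ gives the lower bound.

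For the upper bound, take $\Phi_t(y)=\min\{\max(ty,0),4t\}$, $g=g_{4t}/t$ and $A_t=L(4t)/t$. Let $M=4^\delta M(L)$. If $Mt^\delta<1$, the definition of $M(L)$ at the point $4t$ gives $z(4t)^a\le Mt^\delta$. In particular $L(4t)$ is finite. Since $N(4t)\le4N(t)$, condition (7) follows. Apply Lemma 6 with $\Gamma=\infty$. ∎

**Proof of Corollary 3.** Here $z(t)\asymp\max\{t^{p+s}/m_P,\ t^{p+s-1}/m_Q\}$. For $c>0$ and $n\ge1$,

$$\sup_{t\ge1}t^{-\delta}\min\{1,(t^c/n)^a\}=n^{-\min\{a,\delta/c\}},$$

because the function is a power of $t$ up to $n^{1/c}$ and decreases afterwards. This proves the first formula.

For $\mathcal P_{\rm rel}(\Lambda)$, the lower bound follows from Lemma 1 in the relative form with $A=\Lambda t$, and property (c). For the upper bound take $g=t/(1+r)$ and $A_t=\Lambda t$. Let $\Phi_t(y)=t/y-1$ on $[t/(4t+1),t]$, extended by constants. Its Lipschitz constant is $(4t+1)^2/t\le25t$. Condition (7) holds with $M=M(L)$ for $L(t)=\Lambda t^2$, so Lemma 6 applies. ∎

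**Proof of Corollary 4.** Apply Lemma 1 in the direct form with $(t,A)=(1,\Lambda\xi)$ and with $(t,A)=(\xi,\infty)$. By (a) and (b) respectively, both families lie in $\mathcal P_\xi(\Lambda)$. Thus, for all $\xi\ge2$,

$$\mathfrak R(\mathcal P_\xi(\Lambda))\gtrsim\xi^{-\delta}+\min\{1,(\xi^\kappa/m)^a\}\gtrsim m^{-\delta/(\delta/a+\kappa)}.$$

The risk is also at least of order $m^{-\delta/p}$. For $\xi\le m^{1/p}$ this follows from the term $\xi^{-\delta}$. For larger $\xi$, use Lemma 1 and (a) with $t=\max\{1,m^{1/p}/2\}$ and $A=\Lambda_0$.

For the upper bound, note that $\mathcal P_\xi(\Lambda)\subset\mathcal P(L)$, where $L=\Lambda\xi$ on $[1,\xi]$ and $L=\infty$ beyond. On $[1,\xi]$ the function $t^{-\delta}z(t)^a$ is a power of $t$. Its endpoint values are of order $(\xi^\kappa/m)^a$ and $\xi^{-\delta}(\xi^p/m)^a$. Since also $M(L)\le1$, Theorem 2 gives the first formula. Taking $\xi=m^{1/\max\{p,\ \delta/a+\kappa\}}$ for large $m$ gives the second. ∎

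**Proof of Corollary 5.** Use $p=1$, since $\mathbb E_Pr=1$. Let $M=\max\{\Gamma^{\kappa a},\Gamma^{1+a}\}m^{-a}$, which is the stated rate. Lemma 1 and (a), with $A=\Gamma/t$ at $t=1$ and at $t=\Gamma/\Lambda_0$, give the lower bound.

For the upper bound, use the link from the proof of Theorem 2 with $g=r/t$ and $A_t=2\Gamma/t$. Condition (7) reads $t(tA_t^\kappa/m)^a\lesssim M$. The left side is a power of $t$, and the inequality holds at $t=1$ and $t=2\Gamma$. Lemma 6 applies. ∎

### A.4 Proof of the Results for ReLU Estimators

**Lemma 7.** Assume (3) and $A\ge\Lambda_0$. Some pair from Section A.1, in the direct form with $t=1$ and $\|\epsilon f_\omega\|_\alpha\le A/2$, satisfies

$$\inf_{u\in\mathcal F(\mathcal S,\mathcal D,\mathcal B)}\|u-r\|_P^2\gtrsim\min\{1,A^2(\mathcal S\log^2m)^{-2/\kappa}\}.$$

**Proof.** Use the fixed source and $\epsilon=c\min\{1,Ak^{-\alpha}\}$ with $c$ small. Let $k$ be the smallest even integer with $k^d\ge C_3\mathcal S\log^2m$. The Varshamov–Gilbert bound gives at least $2^{k^d/16}$ ratios at mutual $L_2(P)$ distance at least $c'\epsilon$.

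By (F3), the network class has a $c'\epsilon/8$-net of log-cardinality $O(\mathcal S\log m\,\log(mk))$. For large $C_3$, this net has fewer elements than there are ratios. If every ratio were within $c'\epsilon/4$ of the class, two would lie within $3c'\epsilon/8$ of the same net element. This contradicts their separation. ∎

**Proof of Theorem 6.** Take $t=1$ and $A=\xi_*$. By (a), the families of Lemmas 1 and 7 have $1/2\le r\le2$ and $T_{\xi_*}r=r\in\mathcal H^\alpha(\xi_*)$. Since $m\asymp\xi_*^{\delta/a+3}$, we have $(\xi_*^\kappa/m)^a\asymp\xi_*^{-\delta+a(\kappa-3)}$. Lemma 1 gives (i). Since $\mathcal S^{-2/\kappa}\gtrsim\xi_*^{-\delta}$, Lemma 7 gives (ii). ∎

**Proof of Theorem 7.** Lemma 7 gives the third term of (4). For the first, take any pair from Lemma 1 in the direct form with $t=2\xi$ and radius parameter $\Lambda_0$. By (a) and (b), it belongs to both classes. It has $r\ge2\xi$ on a set of probability at least of order $\xi^{-p}$, whereas $\widehat r\le\xi$.

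*The second term.* Let $K=\lfloor\min(\mathcal S,m)/4\rfloor$ and $x^{(j)}=(j/K,0,\dots,0)$ for $0\le j\le K$. Every vector of values in $[\xi_0,\xi]^{K+1}$ is realized at these points by a member of $\mathcal U$. Indeed, the piecewise linear interpolant in $x_1$ has one hidden layer and at most $3K+1\le\mathcal S$ parameters, each bounded by $4K\xi\le\mathcal B$.

Take disjoint cubes $E_j\ni x^{(j)}$ of side $\eta$. Let $P=Q$ be uniform within each cube, with mass $1/m$ on each of $E_1,\dots,E_K$ and the remainder on $E_0$. Then $r\equiv1$, so the pair belongs to both classes. Put

$$\gamma=\{\psi_Q(7\xi/8)-\psi_Q(\xi)\}/m>0 .$$

The class $\mathcal U$ is equicontinuous. For small $\eta$, every $u\in\mathcal U$ therefore varies by at most $\xi/8$ on each $E_j$, and moving all observations to their points $x^{(j)}$ changes the criterion (2) by at most $\gamma/3$.

After this move, the criterion is a sum of separate functions of the values $u(x^{(j)})$. These can be minimized simultaneously within $\mathcal U$. So $\widehat r$ minimizes each summand to within $2\gamma/3$.

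Suppose that $E_j$ contains a target observation and no source observation. Then $\widehat r(x^{(j)})>7\xi/8$, and hence $\widehat r-1\ge\xi/4$ on $E_j$. For $j\ge1$ this event has probability $(1-1/m)^m\{1-(1-1/m)^m\}\ge1/8$. The risk is thus at least $K\xi^2/(128m)$, which proves (4).

*The bounds (5).* They are immediate if $\mathcal S\ge m$ or if the last minimum in (4) equals one. Otherwise put $m'=m\log^2m$ and $S'=\mathcal S\log^2m$. When $A=\Lambda\xi$, the right side of (4) is at least of order

$$\xi^{-\delta}+\xi^2\{S'/m'+S'^{-2/\kappa}\}\gtrsim\xi^{-\delta}+\xi^2m'^{-a}\gtrsim m'^{-a\delta/p}.$$

For any $A\ge1$, it is at least of order $(S'/m')^{\delta/p}+S'^{-2/\kappa}\gtrsim m'^{-1/(p/\delta+\kappa/2)}$.

*The upper bound.* Let $m$ be large, and apply (F4) with $\eta=m^{-a/2}$. This gives a network $w$ of size $O(m^{1-a}\log m)$ within $e=\Lambda\xi\eta$ of $T_\xi r$. Let $u^*$ be $w+e$ clipped to $[-\xi,\xi]$, which is a network of the same order of size. Choose $\mathcal S\asymp m^{1-a}\log m$, logarithmic depth and a polynomial $\mathcal B\ge\mathcal S\xi$, so that $u^*\in\mathcal U$. Since $u^*=\xi$ wherever $r\ge\xi$, identity (6) on $[-\xi,\xi]$ gives $\mathcal E_\xi(u^*)\le2e^2$.

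Form a dictionary from $u^*$ and an $m^{-2}$-net inside $\mathcal U$. Let every length be its log-cardinality, which is $O(\mathcal S\log^2m)$. The net element nearest to $\widehat r$ minimizes $\widehat J$ up to slack $(\xi+1)m^{-2}$. Lemma 3 yields

$$\mathbb E\|\widehat r-T_\xi r\|_P^2\lesssim\xi^2m^{-a}\log^3m .$$

Add $\|r-T_\xi r\|_P^2\le\Xi\xi^{-\delta}$ and substitute $\xi\asymp m^{a/p}$. ∎

**Proof of Theorem 8.** Take $M$, $A_t$, $\mathcal T$ and $\epsilon_t$ as in the proofs of Theorem 2 and Lemma 6. They are used only in the analysis. Evaluating $M(L)$ at $t=m^{1/p}$ shows that $M\ge m^{-\delta/p}\ge1/m$. Hence each $t\in\mathcal T$ has $t\le m$ and $\epsilon_t\ge1/m$. Also $L(4t)\le m^{O(1)}$, because $z(4t)\le1$.

Let $t\in\mathcal T$ and $e=t\epsilon_t/8$. By (F4), some network $w$ of size $O((A_t/\epsilon_t)^\kappa\log m)$ and depth $O(\log m)$, with parameters polynomial in $m$, is within $e/2$ of $g_{4t}$. The function $w^{[e]}$ is a network of the same orders. Its nearest net element can be written as $\widetilde w^{[e]}$ with $\|\widetilde w-w\|_\infty\le1/(16m)\le e/2$. By Lemma 4 and (F3), the dictionary therefore contains $u^*$ with

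$$\mathcal E_t(u^*)\le Mt^p\pi_t,\qquad\ell(u^*)\lesssim(A_t/\epsilon_t)^\kappa\log^3m .$$

By Lemma 3 and (8), the $O(\log m)$ levels in $\mathcal T$ contribute $O(M\log^4m)$ to Lemma 2.

For $t\le m$ outside $\mathcal T$, compare with $u^*\equiv t^-$. It has length zero, and $\mathcal E_t(u^*)\le t\,\mathbb E_P(r-t^-)_+\lesssim t^{-\delta}$. The other members satisfy $\sum e^{-\ell(u)}\le m^{-2}$. By Lemma 3, this level contributes $O(t^{-\delta}+t^2m^{-3})$. A level $t>m$ contributes $O(t^{-\delta})$. These contributions sum to $O(M+1/m)=O(M)$, and Lemma 2 completes the proof. ∎

## References

A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, pages 561–576. Kluwer, 1991.

X. Feng, X. He, Y. Jiao, L. Kang, and C. Wang. Deep nonparametric quantile regression under covariate shift. *Journal of Machine Learning Research*, 25:1–50, 2024.

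H. Holzmann and A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.

T. Kanamori, S. Hido, and M. Sugiyama. A least-squares approach to direct importance estimation. *Journal of Machine Learning Research*, 10:1391–1445, 2009.

M. Kato and T. Teshima. Non-negative Bregman divergence minimization for deep direct density ratio estimation. In *International Conference on Machine Learning*, 2021.

W. Kengne and E. M. Ockegna. Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309, 2026.

Y. Kitazawa. Bounds on $L_p$ errors in density ratio estimation via $f$-divergence loss functions. arXiv:2410.01516, 2024.

S. Kpotufe. Lipschitz density-ratios, structured data, and data-driven tuning. In *Artificial Intelligence and Statistics*, 2017.

R.-R. Liu, J. Fan, L. Shi, and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

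X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56:5847–5861, 2010.

B. Rhodes, K. Xu, and M. U. Gutmann. Telescoping density-ratio estimation. In *Advances in Neural Information Processing Systems*, 2020.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48:1875–1897, 2020.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90:227–244, 2000.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Y. Wang, X. Xing, and W. Xu. Deep regression for repeated measurements under covariate shift. arXiv:2605.24854, 2026.

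R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159:177–184, 1993.

S. Xu, Z. Yu, and J. Huang. Estimating unbounded density ratios: Applications in error control under covariate shift. arXiv:2504.01031, 2025.

M. Yamada, T. Suzuki, T. Kanamori, H. Hachiya, and M. Sugiyama. Relative density-ratio estimation for robust distribution comparison. *Neural Computation*, 25:1324–1370, 2013.
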